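\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf Sharp Conditions on the Observation Times for Distinguishability of Linear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\footnotesize
{\bf Abstract.} Lou showed that a rank condition decides whether two linear systems with a common unknown input can be distinguished by comparing their outputs on a whole interval. We determine how far the interval can be thinned when the initial states are not both zero. For times $t_j\downarrow0$ with almost decreasing gaps, and inputs in $L^p$ or in a Sobolev space $W^{s,p}$, we compute exactly the initial states for which the outputs can agree at every $t_j$. For such times, integrable inputs, equal feedthrough matrices and total order $N\ge3$, Lou's condition remains sufficient for all pairs of systems if and only if $\sum t_j^{N-3}=\infty$. For $L^p$ inputs with $p>1$ and equal feedthrough matrices, we also characterize geometrically, among all sets of times, those on which the condition is sufficient for systems of every order.
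\end{quote}

\section{Introduction}

We study two time-invariant modes of a switched system, driven by the same unknown input:
\[
S_i:\qquad \dot x_i=A_ix_i+B_iu,\qquad y_i=C_ix_i+G_iu\qquad(i=1,2).
\]
Here $x_i(t)\in\R^{n_i}$, $u(t)\in\R^m$, $y_i(t)\in\R^k$, and all dimensions are positive. Put $N=n_1+n_2$ and
\[
A=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},\quad
B=\begin{pmatrix}B_1\\B_2\end{pmatrix},\quad
C=\begin{pmatrix}C_1&-C_2\end{pmatrix},\quad G=G_1-G_2 .
\]
The joint state $X=(x_1,x_2)$ and the difference $Y=y_1-y_2$ satisfy
\begin{equation}\label{sys}
\dot X=AX+Bu,\qquad X(0)=X_0,\qquad Y=CX+Gu .
\end{equation}

To identify the active mode, one needs the two outputs to differ. The case without inputs was treated in \cite{VCSS}. Lou and Si \cite{LS} call $S_1$ and $S_2$ \emph{distinguishable} if $Y\not\equiv0$ on $[0,T]$ whenever $(X_0,u)\ne0$ and $u\in L^1$. They characterized this property by an infinite linear system, and Lou reduced that system to a finite test.

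\begin{Theorem}[Lou \cite{Lou}]\label{lou}
$S_1$ and $S_2$ are distinguishable if and only if
\begin{equation}\tag{R}\label{R}
\rank\begin{pmatrix}A-\lambda I&B\\ C&G\end{pmatrix}=N+m\qquad\text{for all }\lambda\in\mathbb C .
\end{equation}
\end{Theorem}

Condition \eqref{R} is the classical condition for strong observability of \eqref{sys} together with recovery of the input \cite{Mol,Hau,TSH}. There are rank tests free of $\lambda$ \cite{Kra}, and versions for functionals of the state \cite{Dar} and for perturbed switched systems \cite{GG}. These results use the output on an interval. When the input is known, finitely many well placed samples can replace the interval; see \cite{Wang,Abs,Bar}. An unknown input, however, can oscillate between the samples and hide the difference of the outputs. We know of no earlier criterion for exact distinguishability in that situation.

\begin{Definition}\label{def}
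Let $E\subset[0,T]$, let $s\ge0$ be an integer and let $1\le p\le\infty$. Denote by $\cN^{s,p}(E)$ the space of those $X_0$ for which some $u\in W^{s,p}(0,T;\R^m)$ gives $Y(t)=0$ for every $t\in E$. We call $S_1$ and $S_2$ \emph{$W^{s,p}$ input distinguishable on $E$} if $\cN^{s,p}(E)=\{0\}$.
\end{Definition}

Here $W^{0,p}=L^p$. Inputs are defined at every point, and are continuous if $s\ge1$. The definition concerns $X_0\ne0$, because an input can always leave the zero state and return to it within a gap of $E$ (see the proof of Lemma \ref{bump}). If $s=0$ and $G\neq0$, changing $u$ on a null set changes the samples. For this reason some statements below assume $G_1=G_2$ or $s\ge1$.

This paper strengthens Theorem \ref{lou} by finding the sets that can replace $[0,T]$. For sequences $t_j\downarrow0$ with almost decreasing gaps, Theorem \ref{main} computes $\cN^{s,p}(E)$ for every pair of systems and all $s,p$. One keeps those equations of Lou and Si for which an explicit series diverges (for $p=\infty$, an explicit sequence is unbounded). Theorem \ref{sharp} derives the sharp threshold in terms of $N$. For $L^1$ inputs, $G_1=G_2$ and $N\ge3$, it says that \eqref{R} forces the outputs to differ at some $t_j$, for every $X_0\neq0$, provided that
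\[
\sum_j t_j^{\,N-3}=\infty .
\]
If the series converges, this conclusion fails for \emph{every} such pair with one input, two outputs and $\det(CB\ \ CAB)\ne0$. Theorem \ref{general} drops all assumptions on $E$. For $G_1=G_2$ and $(s,p)\ne(0,1)$, it characterizes the sets on which \eqref{R} is sufficient in all dimensions. For $L^1$ inputs and arbitrary sets we obtain a necessary condition and a sufficient one, but no characterization.

Several tools are classical. The subspaces $V_l$ below go back to \cite{Sil,Mol}, the estimate in Lemma \ref{bump} is of the kind introduced by Seidman \cite{Sei} for fast controls, and \S4 uses Whitney's partition of unity. The related question of which derivatives of one function are controlled by its values on a closed set is studied in \cite{Izu}.

\section{Properties of Output Derivatives and Sampling Sequences}

This section does not use the block structure of $A$. We write $D=d/dt$, and $c$ denotes positive constants that may change from line to line.

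Let $H_0=G$, $H_l=CA^{l-1}B$ for $l\ge1$, and $Z_r=\im H_0+\dots+\im H_r$, with $Z_{-1}=\{0\}$. By the Cayley--Hamilton theorem, $Z_r=Z_N$ for $r\ge N$. Fix an orthonormal basis $e_1,\dots,e_k$ of $\R^k$ such that each $Z_r$ is spanned by some of the $e_i$. Put
\[
r_i=\min\{r:e_i\in Z_r\}\in\{0,\dots,N\}\cup\{\infty\},\qquad Y_i=e_i^\top Y .
\]
Then
\begin{equation}\label{rel}
\begin{gathered}
e_i^\top H_l=0\quad\text{for } l<r_i,\\
\text{for each finite $r$, the vectors $e_i^\top H_r$ with $r_i=r$ are independent.}
\end{gathered}
\end{equation}
The first assertion holds because $e_i\perp Z_l$ for $l<r_i$. For the second, a vector of $Z_r\cap Z_{r-1}^\perp$ that annihilates $H_r$ is orthogonal to $Z_r$, and so is zero.

For $1\le i\le k$ and $l\ge0$, \emph{row $(i,l)$} is the linear equation
\begin{equation}\label{row}
e_i^\top\Big(CA^lx+\sum_{q=0}^lH_{l-q}w_q\Big)=0
\end{equation}
in $x\in\R^N$ and $w_0,w_1,\ldots\in\R^m$. These are the equations of \cite{LS}, written in the basis $(e_i)$. For smooth $u$, the left side at $x=X(t)$, $w_q=u^{(q)}(t)$ equals $Y_i^{(l)}(t)$. It involves $w_q$ only for $q\le l-r_i$.

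For a set $J$ of rows, let $V(J)$ be the space of those $x$ for which every finite subset of $J$ can be solved for the $w_q$. If $J$ is finite, $V(J)=\{0\}$ is a rank condition: the matrix of $J$ must have rank $N$ plus the rank of its $w$-columns. Let $V_l$ be the space $V(J)$ for all rows $(i,l')$ with $l'<l$. Then $V_0=\R^N$ and
\begin{equation}\label{rec}
V_{l+1}=\{x:\ Cx+Gw=0\text{ and }Ax+Bw\in V_l\text{ for some }w\}.
\end{equation}
This chain decreases strictly until it becomes constant. Its limit is $V^*=V_N$. The following facts are well known \cite[Chapter 7]{TSH}.

\begin{Lemma}\label{classical}
Every $X_0\in V^*$ admits an analytic input with $Y\equiv0$. Condition \eqref{R} holds if and only if $V^*=\{0\}$ and $\ker B\cap\ker G=\{0\}$.
\end{Lemma}

\begin{proof}
By \eqref{rec}, there is a matrix $F$ with $(A+BF)V^*\subset V^*$ and $(C+GF)V^*=\{0\}$. The input $u=Fe^{(A+BF)t}X_0$ proves the first assertion. If $V^*\ne\{0\}$, an eigenvector $x$ of $A+BF$ in the complexification of $V^*$ gives a kernel vector $(x,Fx)$ of the matrix in \eqref{R}. Conversely, if $(x,w)$ is a kernel vector, then by \eqref{rec} and induction $x$ lies in the complexification of every $V_l$. The kernel vectors with $x=0$ are those with $Bw=0$ and $Gw=0$.
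\end{proof}

Under \eqref{R} some $r_i$ is finite, since otherwise $G=0$ and $\im B\subset V^*=\{0\}$.

\begin{Lemma}\label{identity}
If $x\notin V(J)$, there are $\zeta\in\R^N$ with $\zeta^\top x\ne0$ and finitely many numbers $\gamma_{il}$, $(i,l)\in J$, such that every solution of \eqref{sys} with $u\in L^1$ satisfies
\begin{equation}\label{id}
\zeta^\top X=\sum\gamma_{il}Y_i^{(l)}
\end{equation}
in the sense of distributions on $(0,T)$.
\end{Lemma}

\begin{proof}
A finite subset of $J$ is unsolvable for this $x$. Hence some linear combination of the left sides of its rows contains no $w_q$ and is nonzero at $x$. This gives \eqref{id} for smooth inputs. Approximation in $L^1$ gives the general case.
\end{proof}

The next lemma changes the output at one time, with no effect outside a short interval.

\begin{Lemma}\label{bump}
Let $r_i<\infty$, $a\in\R$ and $0<\delta\le T$. The equations $\dot X=AX+Bu$, $Y=CX+Gu$ have a smooth solution $(X,u,Y)$ with compact support in $(a-\delta,a+\delta)$ such that
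\[
Y(a)=e_i,\qquad |u^{(q)}|\le c_q\,\delta^{-r_i-q}\quad(q\ge0).
\]
The constants $c_q$ do not depend on $a$ or $\delta$.
\end{Lemma}

\begin{proof}
Let $\chi(\lambda)=\det(\lambda I-A)=\lambda^N+a_1\lambda^{N-1}+\dots+a_N$ and $P(\lambda)=\operatorname{adj}(\lambda I-A)B$. For any smooth $\R^m$-valued function $\phi$, the functions $X=P(D)\phi$ and $u=\chi(D)\phi$ solve the state equation. Since $CP(\lambda)+\chi(\lambda)G=\chi(\lambda)\sum_{l\ge0}H_l\lambda^{-l}$ for large $\lambda$, the output is
\[
Y=\sum_{l=0}^NK_l\phi^{(N-l)},\qquad K_l=H_l+a_1H_{l-1}+\dots+a_lH_0 .
\]
The triangular form of these relations lets us write $e_i=\sum_{l\le r_i}K_lv_l$. Fix $\theta\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and take
\[
\phi(t)=\theta\Big(\frac{t-a}\delta\Big)\sum_{l\le r_i}v_l\frac{(t-a)^{N-l}}{(N-l)!}.
\]
Then $Y(a)=e_i$ and $|\phi^{(q)}|\le c\,\delta^{N-r_i-q}$, which gives the bound on $u$.
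\end{proof}

\begin{Definition}
A set $E=\{t_j\}$ with $T\ge t_1>t_2>\dots\to0$ is a \emph{regular sequence} if its gaps $h_j=t_j-t_{j+1}$ are almost decreasing: for some $\Lambda\ge1$, we have $h_{j'}\le\Lambda h_j$ whenever $j'\ge j$. Given $p$, a pair $(d,l)$ of nonnegative integers is \emph{active} if
\begin{equation}\label{active}
\sum_jt_j^{\,lp}h_j^{\,1-dp}=\infty\quad(p<\infty),\qquad\quad
\sup_jt_j^{\,l}h_j^{-d}=\infty\quad(p=\infty).
\end{equation}
Every pair $(\infty,l)$ is also called active.
\end{Definition}

Put $h(t)=h_j$ on $(t_{j+1},t_j]$. For $q\geq0$, the integral of $t^q$ over this interval lies between $h_jt_j^q/(q+1)$ and $h_jt_j^q$. Hence \eqref{active} means that $t^lh^{-d}\notin L^p(0,t_1)$. No pair $(0,l)$ is active, and $(1,0)$ always is. Since $h_j\le t_j\le T$,
\begin{equation}\label{mono}
(d,l)\text{ active},\quad d'\ge d,\quad l'-d'\le l-d\quad\Longrightarrow\quad(d',l')\text{ active}.
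\end{equation}
In particular, every pair with $l<d$ is active.

For $1\le d<\infty$ put $\beta(d,l)=(l+1/p)/d$. Order these pairs by the value of $\beta$, and by $d$ when the values of $\beta$ agree. This total order does not depend on $E$.

\begin{Lemma}\label{order}
Let $E$ be a regular sequence. Let $\Gamma$ be a finite nonempty set of pairs with $1\le d<\infty$ whose largest element is active. Then
\[
\min_{(d,l)\in\Gamma}t^lh(t)^{-d}\notin L^p(0,t_1).
\]
In particular, a pair that precedes an active pair is active.
\end{Lemma}

\begin{proof}
Only small $t$ matter. Let $(d_0,l_0)$ be the largest element, $\beta_0=\beta(d_0,l_0)$ and $z(t)=t^{\beta_0}/h(t)$. If the conclusion fails, then
\[
\psi(t)=\min_{(d,l)\in\Gamma}z(t)^d\,t^{-d(\beta_0-\beta(d,l))}
\]
belongs to $L^p(dt/t)$ near $0$. We show that $z^{d_0}$ does too, which contradicts the activity of $(d_0,l_0)$.

For $t\le1$ we have $\psi\ge\min_\Gamma z^d$. This settles the case $p=\infty$. Let $p<\infty$. Regularity gives $z(t')\ge2^{-\beta_0}\Lambda^{-1}z(t)$ for $t/2\le t'\le t$. Since $\int_{t/2}^t\psi(t')^p\,dt'/t'\to0$, it follows that $z(t)\to0$ as $t\to0$. So we may assume $z\le1$.

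Choose $\eta>0$ with $\eta\le\beta_0-\beta(d,l)$ for all elements of $\Gamma$ with $\beta(d,l)<\beta_0$. Where $z\ge t^\eta$, these elements contribute at least $1$ to the minimum defining $\psi$. The other elements have $d\le d_0$ and contribute at least $z^{d_0}$. Therefore $z^{d_0}\le\psi+t^{\eta d_0}$ near $0$, and the right side lies in $L^p(dt/t)$.
\end{proof}

\section{Main Results}

Fix a regular sequence $E$ and the parameters $s,p$. Put $d_i=r_i+s$ and
\begin{equation}\label{J}
J_E=\{(i,l):\ (d_i,l)\text{ is active}\}.
\end{equation}
We first measure how small the output must be between the samples.

\begin{Lemma}\label{small}
Suppose that $u\in W^{s,p}$ and $Y=0$ on $E$. Then $Y_i\equiv0$ if $r_i=\infty$, and $Y_ih^{-d_i}\in L^p(0,t_1)$ if $r_i<\infty$.
\end{Lemma}

\begin{proof}
If $r_i=\infty$, then $Y_i=e_i^\top Ce^{At}X_0$ is analytic and its zeros accumulate at $0$. The case $d_i=0$ is trivial.

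Let $1\le d=d_i<\infty$. By \eqref{rel}, $Y_i^{(r_i)}=e_i^\top(CA^{r_i}X+H_{r_i}u)$, so $Y_i\in W^{d,p}$. The interval $I_j=[t_{j+d},t_j]$ has length at most $d\Lambda h_j$ and contains $d+1$ zeros of $Y_i$. By Rolle's theorem, each of $Y_i,\dots,Y_i^{(d-1)}$ vanishes somewhere in $I_j$. Integrating $d$ times gives
\[
\|Y_i\|_{L^p(I_j)}\le(d\Lambda h_j)^d\,\|Y_i^{(d)}\|_{L^p(I_j)} .
\]
The $I_j$ have bounded overlap, and the assertion follows.
\end{proof}

\begin{Lemma}\label{upper}
$\cN^{s,p}(E)\subset V(J_E)$.
\end{Lemma}

\begin{proof}
Suppose that $u\in W^{s,p}$ gives $Y=0$ on $E$, but $X_0\notin V(J_E)$. Take \eqref{id} with $\zeta^\top X_0\ne0$. By Lemma \ref{small}, the terms with $r_i=\infty$ vanish. Some terms remain, because $\zeta^\top X\not\equiv0$. Their pairs $(d_i,l)$ form a finite set $\Gamma$ of active pairs with $1\le d_i<\infty$. Also,
\[
f=\sum_{r_i<\infty}|Y_i|h^{-d_i}\in L^p(0,t_1).
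\]

Test \eqref{id} against $\tau^{-1}\varphi(t/\tau)$, where $\varphi\in C_c^\infty(1/2,1)$ has integral $1$. The left side tends to $\zeta^\top X_0$ as $\tau\to0$. On the right side, move the derivatives to $\varphi$ and use $h(t)\le\Lambda h(\tau)$ for $t\le\tau$. For small $\tau$ we obtain
\[
\tfrac12|\zeta^\top X_0|\le c\,\max_{(d,l)\in\Gamma}\big(\tau^{-l}h(\tau)^d\big)\int_{1/2}^1f(\sigma\tau)\,d\sigma .
\]
By Minkowski's inequality, the last integral is an $L^p$ function of $\tau$. Thus $\min_\Gamma\tau^lh(\tau)^{-d}\in L^p$, contrary to Lemma \ref{order}.
\end{proof}

\begin{Lemma}\label{lower}
$V(J_E)\subset\cN^{s,p}(E)$.
\end{Lemma}

\begin{proof}
Let $\kappa_i$ be the least $l$ for which $(d_i,l)$ is inactive, with $\kappa_i=\infty$ if there is none. By \eqref{mono}, $J_E=\{(i,l):l<\kappa_i\}$. Given $X_0\in V(J_E)$, we first find a smooth input $u^0$ whose output satisfies
\begin{equation}\label{first}
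Y_i^0(t)=O(t^{\kappa_i})\quad\text{if }\kappa_i<\infty,\qquad Y^0_i\equiv0\quad\text{if }\kappa_i=\infty .
\end{equation}

\textbf{Case 1:} $\kappa_i<\infty$ whenever $r_i<\infty$. Solve the finitely many rows of $J_E$ with $r_i<\infty$, and take a polynomial $u^0$ with $D^qu^0(0)=w_q$. The remaining rows say that $e_i^\top CA^lX_0=0$ for all $l$ when $r_i=\infty$. This gives \eqref{first}.

\textbf{Case 2:} $\kappa_i=\infty$ for some $i$ with $r_i<\infty$. By Lemma \ref{order}, every pair with $d\ge1$ is active. So $V(J_E)$ is the space $V^*$ of the system that keeps only the outputs $Y_i$ with $d_i\ge1$. Lemma \ref{classical} gives an input that makes these outputs vanish. The other outputs have $\kappa_i=0$, so \eqref{first} holds again.

We now cancel the sampled values. The intervals $(t_j-\delta_j,t_j+\delta_j)$ with $\delta_j=h_j/(2\Lambda)$ are disjoint and lie in $(0,\infty)$. By Lemma \ref{bump} and \eqref{first}, there is a smooth solution $(X^j,u^j,Y^j)$ with compact support in the $j$th interval such that $Y^j(t_j)=-Y^0(t_j)$ and
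\[
|D^qu^j|\le c\sum_{\kappa_i<\infty}t_j^{\kappa_i}h_j^{-d_i}\qquad(0\le q\le s).
\]
The pairs $(d_i,\kappa_i)$ in this sum are inactive. Hence $v=\sum_{j\ge1}u^j$, which is smooth on $(0,T]$, belongs to $W^{s,p}(0,T)$. The series converges in $L^1$, so the state produced by $v$ from the zero state is $\sum_{j\ge1}X^j$. The input $u^0+v$ and the initial state $X_0$ therefore give $Y(t_j)=0$ for all $j$.
\end{proof}

Together, the last two lemmas prove the main theorem.

\begin{Theorem}\label{main}
For every pair $S_1,S_2$, every regular sequence $E$, every integer $s\ge0$ and every $1\le p\le\infty$,
\[
\cN^{s,p}(E)=V(J_E).
\]
Thus $S_1$ and $S_2$ are $W^{s,p}$ input distinguishable on $E$ if and only if finitely many of the rows \eqref{row} with $(r_i+s,l)$ active force $x=0$.
\end{Theorem}

For a given pair of systems, one of the conditions \eqref{active} decides the question.

\begin{Corollary}\label{critical}
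Assume \eqref{R}, and assume that $G_1=G_2$ or $s\ge1$. Finitely many rank computations, depending only on $A,B,C,G,s,p$, produce a pair $(d_*,l_*)$ with the following property. For every regular sequence $E$, the systems are $W^{s,p}$ input distinguishable on $E$ if and only if $(d_*,l_*)$ is active.
\end{Corollary}

\begin{proof}
All $d_i$ are at least $1$. List the pairs $(d_i,l)$ with $r_i<\infty$ in increasing order as $\pi_1,\pi_2,\dots$. Let $J_\nu$ consist of the rows belonging to $\pi_1,\dots,\pi_\nu$ and the rows with $r_i=\infty$. Among the latter, only those with $l<N$ matter, by the Cayley--Hamilton theorem.

Since $V_N=\{0\}$, there is a first $\nu\ge1$ with $V(J_\nu)=\{0\}$. Take $(d_*,l_*)=\pi_\nu$. If it is active, then $J_\nu\subset J_E$ by Lemma \ref{order}. If it is not, then $\nu>1$, because $\pi_1$ has $l=0$. In that case $J_E\subset J_{\nu-1}$, and $V(J_E)\neq\{0\}$.
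\end{proof}

We next find the sequences that work for all systems of given orders.

\begin{Theorem}\label{sharp}
Fix $n_1,n_2\ge1$, $1\le p\le\infty$ and a regular sequence $E$.
\begin{itemize}
\item[\rm(a)] Let $N\ge3$ and $s\ge0$. All pairs of orders $n_1,n_2$ that satisfy \eqref{R} and $G_1=G_2$ are $W^{s,p}$ input distinguishable on $E$ if and only if $(s+1,N-3)$ is active. If it is inactive, no pair of these orders with $m=1$, $k=2$, $G=0$ and $\det(CB\ \ CAB)\ne0$ is $W^{s,p}$ input distinguishable on $E$.
\item[\rm(b)] Let $s\ge1$. All pairs of orders $n_1,n_2$ that satisfy \eqref{R} are $W^{s,p}$ input distinguishable on $E$ if and only if $(s,N-2)$ is active. If it is inactive, no pair of these orders with $m=1$, $k=2$ and $\det(G\ \ CB)\ne0$ is $W^{s,p}$ input distinguishable on $E$.
\end{itemize}
In particular, the condition is $\sum t_j^{N-3}=\infty$ in {\rm(a)} for $L^1$ inputs, and $\sum t_j^{N-2}=\infty$ in {\rm(b)} for absolutely continuous inputs.
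\end{Theorem}

\begin{proof}
Let $\eps=1$ in (a) and $\eps=0$ in (b). Put $d=s+\eps\ge1$ and $\mu=N-2-\eps\ge0$. All $r_i$ are at least $\eps$, and the pair in question is $(d,\mu)$.

(i) Suppose that $(d,\mu)$ is active and \eqref{R} holds. We show that $V(J_E)=\{0\}$.

First consider (a) with $\rank C\le1$. Since $\{0\}\ne Z_N\subset\im C$, we may assume that $e_1$ spans $\im C$ and $r_1<\infty$. The rows with $i\ne1$ are trivial. Each row $(1,l)$ with $l\ge r_1$ can be solved for the new unknown $w_{l-r_1}$. Hence the rows $(1,l)$ with $l<r_1$ already define $V^*=\{0\}$. They belong to $J_E$, since $l<d_1$.

In all other cases $V_{\mu+2}=\{0\}$. In (b) this is $V_N=\{0\}$. In (a) it follows from $\dim V_1\le N-2$ and the strict decrease of the chain. So the rows with $l\le\mu+1$ force $x=0$. Among them, $w_{\mu+1-\eps}$ occurs only in the rows $(i,\mu+1)$ with $r_i=\eps$, and its coefficients there are independent by \eqref{rel}. These rows can always be satisfied, so we may delete them. Every remaining row has either $d_i=d$ and $l\le\mu$, or $d_i\ge d+1$ and $l\le\mu+1$. By \eqref{mono}, all of them belong to $J_E$.

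(ii) Suppose that $(d,\mu)$ is inactive, so that $\mu\ge d$. Take a pair with $m=1$, $k=2$ and the stated determinant condition. We may number the basis so that $r_1=\eps$ and $r_2=\eps+1$. The rows $(1,l)$ in $J_E$ have $l<\mu$.

Consider the $2\mu+1$ rows $(1,l)$ with $l<\mu$ and $(2,l)$ with $l\le\mu$. They involve only $x$ and $w_0,\dots,w_{\mu-1-\eps}$, which make $N+\mu-\eps=2\mu+2$ scalar unknowns. So they have a nonzero solution. In this solution $x\ne0$, since otherwise the rows $(1,l)$ with $\eps\le l<\mu$ would successively force all the $w_q$ to vanish. The rows $(2,l)$ with $l>\mu$ can then be solved one after another for $w_{l-1-\eps}$. Thus $0\ne x\in V(J_E)$, and Theorem \ref{main} applies.

(iii) It remains to find a pair as in (ii) that satisfies \eqref{R}. Let $\chi$ be a monic polynomial of degree $N$ with distinct real roots. Consider the system with state $(z,z',\dots,z^{(N-1)})$ given by
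\begin{equation}\label{example}
\chi(D)z=u,\qquad Y=\big(z^{(N-\eps)}+z,\ z^{(N-\eps-1)}\big)^\top .
\end{equation}
It has $H_l=0$ for $l<\eps$, $H_\eps=(1,0)^\top$ and $H_{\eps+1}=(*,1)^\top$. It satisfies \eqref{R}, because $\lambda^{N-\eps}+1$ and $\lambda^{N-\eps-1}$ have no common root. Its state matrix is diagonalizable over $\R$, and so splits into blocks of sizes $n_1$ and $n_2$. Taking $G_1=G$ and $G_2=0$ gives the required pair.
\end{proof}

\begin{Remark}
Take $L^1$ inputs, $G_1=G_2$ and $n_1=n_2=n\ge2$. The times $t_j=Tj^{-a}$, $a>0$, serve for all pairs satisfying \eqref{R} exactly when $a\le1/(2n-3)$. So $t_j=T/j$ serves for $n=2$ but not for $n=3$. The times $t_j=T/\log(j+2)$ serve for every $n$.
\end{Remark}

\section{Generalization}

We now let $E$ be any subset of $[0,T]$, and ask when \eqref{R} is sufficient on $E$ for systems of all orders.

\begin{Definition}
A \emph{cluster of rank $0$} is a set with one point. A \emph{cluster of rank $l+1$} is a union $Q'\cup Q''$ of two disjoint clusters of rank $l$ such that
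\[
\max(\diam Q',\diam Q'')\le\dist(Q',Q'')^2 .
\]
We call $E$ \emph{rich at $0$} if $E\cap[0,\tau]$ contains a cluster of rank $l$ for every $l\ge0$ and every $\tau>0$.
\end{Definition}

A cluster of rank $l$ has $2^l$ points. By induction on $l$, every nondegenerate interval contains clusters of all ranks.

\begin{Lemma}\label{rich}
Let $E$ be rich at $0$, and let \eqref{sys} be any system with $G=0$ and $V^*=\{0\}$. If $X$ is H\"older continuous and $Y=0$ on $E$, then $X_0=0$.
\end{Lemma}

\begin{proof}
Let $\alpha\in(0,1]$ be a H\"older exponent of $X$, and put $\Delta_l(t)=\dist(X(t),V_l)$. By \eqref{rec},
\[
\dist(x,V_{l+1})\le c\big(|Cx|+\dist(Ax,V_l+\im B)\big),
\]
since the two sides are seminorms with the same kernel. For distinct $a,b\in E$, average the state equation between $a$ and $b$. As $CX(a)=0$, we get
\begin{equation}\label{step}
\Delta_{l+1}(a)\le c\Big(|b-a|^\alpha+\frac{\Delta_l(a)+\Delta_l(b)}{|b-a|}\Big).
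\end{equation}

Fix an integer $\omega\ge1$ with $\alpha2^\omega\ge2$. We claim that
\[
\Delta_l\le c_l(\diam Q)^\alpha\quad\text{on }Q
\]
for every cluster $Q\subset E$ of rank $\omega l$ with $\diam Q\le1$. This is trivial for $l=0$.

Assume it for $l$. Let $Q=Q'\cup Q''$ have rank $\omega(l+1)$, and put $\delta=\dist(Q',Q'')$. Each of $Q',Q''$ contains a cluster of rank $\omega l$ and diameter at most $\delta^{2^\omega}$. Choose $a$ in the first and $b$ in the second. Then $\Delta_l(a),\Delta_l(b)\le c_l\delta^2$ and $\delta\le|b-a|\le\diam Q$. Now \eqref{step} gives the claim at $a$, and H\"older continuity extends it to $Q$.

Taking $l=N$, we find for every small $\tau$ a point $t\le\tau$ with $|X(t)|\le c\tau^\alpha$. Hence $X_0=0$.
\end{proof}

For the converse we use an identity of B\'ezout type.

\begin{Lemma}\label{bezout}
Suppose that $E$ is not rich at $0$, and let $M\ge1$ be an integer. There are $n\ge1$, functions $g_0,\dots,g_n\in W^{M,\infty}(\R)$ vanishing on $E$, and $\theta\in C_c^\infty(\R)$ with $\theta(0)=1$, such that
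\begin{equation}\label{bez}
g_0+g_1'+\dots+g_n^{(n)}=\theta
\end{equation}
in the sense of distributions.
\end{Lemma}

\begin{proof}
For $t\in\R$ put
\[
\rho_l(t)=\min\big(1,\ \inf\{\diam(Q\cup\{t\}):Q\subset E\text{ is a cluster of rank }l\}\big),
\]
with $\inf\emptyset=\infty$. Each $\rho_l$ is $1$-Lipschitz, and $\rho_0=0$ on $E$. By hypothesis, $\rho_\ell(0)>0$ for some $\ell$.

\textbf{Step 1.} We show that
\begin{equation}\label{sep}
|a-b|<\tfrac12\rho_{l+1}(a)\quad\Longrightarrow\quad\max(\rho_l(a),\rho_l(b))\ge\tfrac14|a-b|^2 .
\end{equation}
Put $\sigma=|a-b|<1/2$. If the conclusion fails, $E$ contains clusters $Q',Q''$ of rank $l$ such that $Q'\cup\{a\}$ and $Q''\cup\{b\}$ have diameters less than $\sigma^2/4$. Then $\dist(Q',Q'')\ge\sigma/2$, so $Q'\cup Q''$ is a cluster of rank $l+1$. This gives $\rho_{l+1}(a)\le2\sigma$, a contradiction.

\textbf{Step 2.} Let $\cF_l^M$ be the space of those $f\in W^{M,\infty}(\R)$ for which, with some constant $c$, we have $|f^{(q)}|\le c\rho_l^{M-q}$ almost everywhere for $0\le q\le M$ (here $\rho_l^0=1$). We show, for all $M\ge1$, that every $f\in\cF_{l+1}^{2M}$ can be written as
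\begin{equation}\label{split}
f=g^{(2M)}+\tilde g,\qquad g,\tilde g\in\cF_l^M .
\end{equation}

Take a Whitney partition of unity $(\varphi_\nu)$ on $\Omega=\{\rho_{l+1}>0\}$, adapted to the Lipschitz function $\rho_{l+1}$ \cite[\S1.4]{Hor}. It has the following properties. The function $\varphi_\nu$ is supported in $I_\nu=[\xi_\nu-\delta_\nu,\xi_\nu+\delta_\nu]$, where $\delta_\nu=\rho_{l+1}(\xi_\nu)/100>0$. It satisfies $|\varphi_\nu^{(q)}|\le c_q\delta_\nu^{-q}$. The intervals $I_\nu^*=[\xi_\nu-5\delta_\nu,\xi_\nu+5\delta_\nu]$ have bounded overlap.

Fix $\nu$ and write $\delta=\delta_\nu$. The constants below do not depend on $\nu$. On $I_\nu^*$ we have $95\delta\le\rho_{l+1}\le105\delta$. So $f_\nu=\varphi_\nu f$ satisfies $|f_\nu^{(q)}|\le c\delta^{2M-q}$ for $q\le2M$. Let $a$ minimize $\rho_l$ on $I_\nu^*$. By \eqref{sep},
\begin{equation}\label{quad}
\rho_l(t)\ge\tfrac14|t-a|^2\qquad(t\in I_\nu^*).
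\end{equation}

Choose a smooth $\theta_\nu$ that is supported in $I_\nu^*$, equals $1$ on $I_\nu$, is constant on $(a-\delta,a+\delta)$, and satisfies $|\theta_\nu^{(q)}|\le c_q\delta^{-q}$. This is possible because each component of $I^*_\nu\setminus I_\nu$ has length $4\delta$, and so contains an interval of length $\delta$ that avoids $(a-\delta,a+\delta)$. Let $\Phi$ be the $2M$-fold primitive of $f_\nu$ based at $a$. On $I^*_\nu$,
\[
|\Phi^{(q)}(t)|\le c\,\delta^{2M}|t-a|^{2M-q}\quad(q\le2M),\qquad|\Phi^{(q)}|\le c\,\delta^{4M-q}\quad(q\le4M).
\]
Put $g_\nu=\theta_\nu\Phi$ and $\tilde g_\nu=f_\nu-g_\nu^{(2M)}$. Both are supported in $I_\nu^*$, where $|t-a|\le10\delta<1$. For $q\le M$, Leibniz's rule and \eqref{quad} give
\[
|g_\nu^{(q)}(t)|\le c|t-a|^{2M-q}\le c\rho_l(t)^{M-q}.
\]
Since $\theta_\nu f_\nu=f_\nu$, every term of $\tilde g_\nu$ contains a derivative of $\theta_\nu$. So $\tilde g_\nu$ is supported where $|t-a|\ge\delta$, and there $\rho_l\ge\delta^2/4$. Consequently,
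\[
|\tilde g_\nu^{(q)}|\le c\,\delta^{2M-q}\le c\rho_l^{M-q}\quad\text{on its support}\qquad(q\le M).
\]

By bounded overlap, the series $g=\sum g_\nu$ and $\tilde g=\sum\tilde g_\nu$ and their termwise derivatives up to order $M$ converge boundedly almost everywhere, and hence as distributions. Thus $g,\tilde g\in\cF_l^M$. Since $f$ vanishes outside $\Omega$, we have $f=\sum f_\nu$ in the same sense. This proves \eqref{split}.

\textbf{Step 3.} Choose $\theta\in C_c^\infty(\R)$ with $\theta(0)=1$, supported where $\rho_\ell\ge\rho_\ell(0)/2$. Then $\theta\in\cF_\ell^{2^\ell M}$. Apply \eqref{split} at the levels $\ell,\ell-1,\dots,1$ in turn, and collect derivatives of equal order. This gives \eqref{bez} with $g_q\in\cF_0^M$, and such functions vanish on $E$. Adding a zero term if necessary, we may take $n\ge1$.
\end{proof}

\begin{Theorem}\label{general}
Let $E$ be any subset of $[0,T]$. Let $s\ge0$ and $1\le p\le\infty$, with $(s,p)\ne(0,1)$. The following are equivalent:
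\begin{itemize}
\item[\rm(i)] every pair $S_1,S_2$, of any dimensions, that satisfies \eqref{R} and $G_1=G_2$ is $W^{s,p}$ input distinguishable on $E$;
\item[\rm(ii)] $E$ is rich at $0$.
\end{itemize}
If $s\ge1$ and $(s,p)\ne(1,1)$, the restriction $G_1=G_2$ may be removed from {\rm(i)}.
\end{Theorem}

\begin{proof}
Suppose that (ii) holds. Since $(s,p)\ne(0,1)$, the state $X$ is H\"older continuous, and Lemma \ref{rich} gives (i). For arbitrary $G$ and $s\ge1$, regard $(X,u)$ as the state and $\dot u\in W^{s-1,p}$ as the input. The new system has no feedthrough and still satisfies \eqref{R}. Its state is H\"older continuous if $(s,p)\ne(1,1)$, so Lemma \ref{rich} applies again.

Suppose that (ii) fails, and take \eqref{bez} with $M=s+1$. Define distributions
\[
z_1=g_n,\qquad z_{q+1}=z_q'+g_{n-q}\quad(1\le q\le n).
\]
Then $z_{n+1}=\theta$. Reading these equations from $q=n$ downwards shows that every $z_q$ lies in $W^{M,\infty}_{\rm loc}$. Hence $(z_1,\dots,z_{n+1},g_0,\dots,g_{n-1})$ is a state trajectory of the system
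\begin{gather*}
\dot z_q=z_{q+1}-g_{n-q}\quad(1\le q\le n),\qquad\dot z_{n+1}=u_n,\\
\dot g_q=u_q\quad(0\le q<n),\qquad y=(z_1,g_0,\dots,g_{n-1}),
\end{gather*}
with an input in $W^{s,\infty}(0,T)$. Its output vanishes on $E$, while $z_{n+1}(0)=1$.

This system satisfies \eqref{R}. Indeed, in a kernel vector $z_1$ and the $g_q$ vanish. The equations $z_{q+1}=\lambda z_q+g_{n-q}$ then give $z=0$, and the remaining equations give $u=0$.

Let $S_1$ be this system with $2n+1$ zero outputs appended. Let $S_2$ be $\dot x_2=0$ in $\R^{2n+1}$, with output $y_2=(0,x_2)$, started at $0$. The pair satisfies \eqref{R} and $G_1=G_2=0$, and it violates (i).
\end{proof}

\begin{Remark}
The proof that (i) implies (ii) also works for $L^1$ inputs, but the converse is false there. Let $E$ be the union of clusters $Q_l\subset(4^{-l-1}T,4^{-l}T]$ of rank $l$, for $l\ge0$. This set is rich at $0$, and $\sum_{t\in E}t<\infty$. In \eqref{example} with $N=4$ and $\eps=1$, the function $z(t)=t$ has $X_0\ne0$ and $Y(t)=(t,0)^\top$. Since $r_1=1$, Lemma \ref{bump} cancels the value at $t\in E$ by an input of $L^1$ norm at most $ct$, supported as close to $t$ as we wish. Summing these inputs as in Lemma \ref{lower} gives $X_0\in\cN^{0,1}(E)$.
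\end{Remark}

We finish with a sufficient condition for $L^1$ inputs and arbitrary $G$. It is the recursion \eqref{rec} applied almost everywhere, and it contains the sufficiency part of Theorem \ref{lou}.

\begin{Proposition}
Assume \eqref{R} and let $u\in L^1$. Then $X(t)=0$ and $u(t)=0$ for almost every $t$ at which $y_1(t)=y_2(t)$. In particular, $S_1$ and $S_2$ are $L^1$ input distinguishable on every measurable set $E$ that meets each interval $[0,\tau]$, $\tau>0$, in positive measure.
\end{Proposition}

\begin{proof}
Let $\Sigma=\{t:Y(t)=0\}$. The derivative of an absolutely continuous function vanishes almost everywhere on the zero set of that function. Suppose that $X\in V_l$ almost everywhere on $\Sigma$. Projecting on $V_l^\perp$, we get $AX+Bu\in V_l$ almost everywhere on $\Sigma$, and \eqref{rec} gives $X\in V_{l+1}$ there. By induction, $X=0$ almost everywhere on $\Sigma$. Then $\dot X=0$, $Bu=0$ and $Gu=0$ almost everywhere on $\Sigma$, so $u=0$ there by Lemma \ref{classical}. The last assertion follows from the continuity of $X$ at $0$.
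\end{proof}

\end{document}
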